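\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Op}{{\rm Op}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\dbar}{\bar{\partial}}
\newtheorem{remark}[theorem]{Remark}

\title{The limiting density of A-optimal point electrodes in planar electrical impedance tomography at small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of electrical impedance tomography depends on where the electrodes are attached. This work solves the A-optimal placement problem in the limit of many electrodes. We consider a smooth simply connected planar body, $M$ point electrodes separated by at least a constant times $1/M$, and noise that decays faster than exponentially in $M$. The log-conductivity has a Mat\'ern covariance of smoothness $\nu>3$, scaled by a standard deviation that is positive inside the body and vanishes to infinite order on its boundary. For quasi-uniform electrodes, we show that the nonlinear measurements determine exactly those local spatial frequencies that lie in an explicit convex set depending on the electrode density. The trace of the linearized posterior covariance is then asymptotic to $M^{-2\nu}$ times an explicit convex functional of that density. The Bayes risk of the nonlinear model, maximized over the priors on a $C^2$ ball whose second moment is at most the given covariance, has the same asymptotics with the same constant. For both criteria, the optimal electrodes distribute themselves according to the unique minimizer of the functional.
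\end{abstract}

\begin{keywords}
Electrical impedance tomography, optimal electrode locations, A-optimality, point electrode model, sampling theorem
\end{keywords}

\begin{AMS}
35R30, 62K05, 62F15, 65N21
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{LIMITING DENSITY OF A-OPTIMAL ELECTRODES}{LIMITING DENSITY OF A-OPTIMAL ELECTRODES}

\section{Introduction}
\label{sec:intro}
In {\em electrical impedance tomography} (EIT), currents are driven into a body through $M$ electrodes, and the conductivity is inferred from the resulting voltages; see \cite{Cheney99} for a review. However precise the device is, it delivers only $M(M-1)/2$ independent numbers. The positions of the electrodes decide which features of the conductivity these numbers describe.

Hyv\"onen, Sepp\"anen and Staboulis \cite{HSS} formulated the choice of the positions as a problem of Bayesian experiment design. One of their two criteria is {\em A-optimality}, i.e., the minimization of the mean square reconstruction error. They linearized the forward model and minimized the trace of the posterior covariance numerically. Their experiments show that optimized positions depend on the prior and on the shape of the body, and suggest that they also improve nonlinear reconstructions. Later work has extended the computational methods \cite{Hyvonen24,Smyl20}. To our knowledge, no law governing the A-optimal positions has been found, and the linearization has not been justified.

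The theory of finitely many electrodes has mostly addressed other questions. Sufficiently many electrodes determine a conductivity in suitable finite-dimensional classes \cite{Harrach19}, and the required number was recently bounded in terms of the stability constant of the class \cite{Alberti26}. Relative continuum data can be approximated with point electrodes at conformal images of equiangular points \cite{Garde21}. For continuum data, the order of the number of singular values above a given noise level was found in \cite{Sarieddine26}. The grids associated with critical resistor networks \cite{Borcea11,Curtis98} give a picture of the resolution that a set of electrodes provides. None of these results gives the leading constant of the reconstruction error, which is needed to compare one electrode density with another.

In the present paper, we find this constant for point electrodes in the plane, when the noise is so small that the electrodes limit the resolution. Suppose that the electrodes have the limiting distribution $\mu=\rho\dd s$ on the boundary of the body $\Omega$, and set
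\begin{equation}
\label{eq:body}
B_\mu(x)=\big\{2\pi\nabla v(x)\ \big|\ \Delta v=0 \text{ in }\Omega,\ \ |\partial_s v|\le\rho\text{ on }\partial\Omega\big\}\subset\R^2 .
\end{equation}
Under the assumptions listed in the abstract, we prove the following. (i) Near $x$, quasi-uniform electrodes determine the spatial frequencies in the interior of $MB_\mu(x)$, and they do not determine those outside this set. This holds for the nonlinear problem on any $C^2$ ball of unknowns. (ii) To leading order, the mean square error is the prior variance of the remaining frequencies. This holds for the linearized criterion of \cite{HSS}, and for the nonlinear criterion in which the prior is specified only through a bound on its second moment. (iii) The limiting criterion is convex in $\mu$, and the optimal electrodes for both criteria converge to its unique minimizer. For the nonlinear model with a single truncated Gaussian prior, we prove only the upper bound in (ii).

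The proof attaches to the electrodes a family of exact oscillating solutions, built from rational functions with zeros and poles at the electrodes. The frequencies of their products fill the sets $MB_\mu(x)$. These sets turn out to account for $M^2/2$ degrees of freedom, so nothing is left to measure other frequencies. Several tools are borrowed. We use the first order form of the conductivity equation, as in \cite{Brown97,Vekua62}, and opposite holomorphic phases, as in \cite{Bukhgeim08}. Exponential weights at the edge of a support appear in \cite{DKSU09}, and planar uniqueness is derived from large complex frequencies alone in \cite{Feizmohammadi26}. Counting dimensions in phase space goes back to Landau \cite{Landau67}; see \cite{Stefanov20} for semiclassical sampling in linear inverse problems. The Borsuk--Ulam theorem is a classical source of lower bounds \cite{DeVore89}. We combine it with a duality argument similar to one used in discrepancy theory \cite{Bansal17}.

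Section~\ref{sec:model} introduces the forward model and studies the sets \eqref{eq:body}. The design criteria and the main theorems are stated in Section~\ref{sec:Bayes}, and the proofs occupy Sections~\ref{sec:freq} and~\ref{sec:asymp}. Section~\ref{sec:examples} contains two examples and Section~\ref{sec:conc} the conclusions.

\section{Point electrode model}
\label{sec:model}
We first describe the measurements and their linearization. We then establish the geometric facts about \eqref{eq:body} that are needed later.

\subsection{Forward problem}
Let $\Omega\subset\R^2\simeq\C$ be a bounded simply connected domain with a $C^\infty$ boundary. Fix $a\in C^\infty(\R^2)$ that is positive in $\Omega$ and zero elsewhere. In particular, $a$ vanishes to infinite order on $\partial\Omega$. The conductivities are
$$
\sigma=e^{ag},\qquad g\in\Gcal:=\{g\in C^2(\overline\Omega;\R)\ |\ \|g\|_{C^2}\le L\},
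$$
where $L>0$ is arbitrary but fixed. An unlabeled norm $\|\cdot\|$ of a function is its $L^2$ norm, and $ag$ is extended by zero to $\R^2$.

A {\em design} is a set $X=\{x_1,\dots,x_M\}\subset\partial\Omega$. For a current pattern $I$ in the space $\R^M_\diamond$ of zero-sum vectors, let $u_I^0$ be harmonic with the Neumann data $\sum_mI_m\delta_{x_m}$. The potential for the conductivity $\sigma$ is $u_I^\sigma=u^0_I+w$, where $w\in H^1(\Omega)/\R$ solves
\begin{equation}
\label{eq:var}
\int_\Omega\sigma\nabla w\cdot\nabla v\dd x=-\int_\Omega(\sigma-1)\nabla u_I^0\cdot\nabla v\dd x\qquad\text{for all }v\in H^1(\Omega).
\end{equation}
The field $(\sigma-1)\nabla u^0_I$ belongs to $C^1(\overline\Omega)$, so $\nabla w$ is bounded. The electrode voltages, relative to those for the unit conductivity, are encoded in the bilinear form
$$
\Upsilon(g)[I,J]=\sum_{m=1}^MJ_mw(x_m)=-\int_\Omega(\sigma-1)\nabla u_I^\sigma\cdot\nabla u_J^0\dd x .
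$$
This is the small-electrode limit \cite{Hanke11} of the {\em complete electrode model} (CEM) \cite{Somersalo92}; see Remark~\ref{rem:cem}.

Let $\tilde\sigma=e^{a\tilde g}$ and $u_J^{\tilde\sigma}=u^0_J+\tilde w$. By \eqref{eq:var},
$$
\int_\Omega(\sigma-1)\nabla u^\sigma_I\cdot\nabla u_J^{\tilde\sigma}\dd x=-\Upsilon(g)[I,J]-\int_\Omega\nabla w\cdot\nabla\tilde w\dd x .
$$
Exchange the two potentials and subtract. The case $\tilde\sigma=\sigma$ shows that $\Upsilon(g)$ is symmetric, and the general case gives Alessandrini's identity
\begin{equation}
\label{eq:aless}
\big(\Upsilon(g)-\Upsilon(\tilde g)\big)[I,J]=-\int_\Omega(\sigma-\tilde\sigma)\nabla u^\sigma_I\cdot\nabla u_J^{\tilde\sigma}\dd x .
\end{equation}
Thus $\Upsilon$ maps $\Gcal$ continuously into the space of symmetric forms on $\R^M_\diamond$. This space has dimension $M(M-1)/2$, and we equip it with the Frobenius norm $|\cdot|$.

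\subsection{Linearization of the forward model}
Fix any $g_\ast\in\Gcal$ and put $\sigma_\ast=e^{ag_\ast}$. The choice in \cite{HSS} is the prior mean, here $g_\ast=0$. By \eqref{eq:aless}, the derivative of $\Upsilon$ at $g_\ast$ is
$$
\Jcal(g)[I,J]=-\int_\Omega ag\,\sigma_\ast\nabla u_I^{\sigma_\ast}\cdot\nabla u_J^{\sigma_\ast}\dd x,\qquad g\in C(\overline\Omega).
$$
It extends boundedly to $L^2(\Omega)$. The letter $\Fcal$ stands for either $\Upsilon$ or $\Jcal$.

\subsection{Electrode densities}
Fix $0<\ell<|\partial\Omega|$. Let $\Xcal_M$ be the set of designs in which every gap between neighboring electrodes has arc length at least $\ell/M$. This constraint plays the role of the penalty on short gaps in \cite{HSS}. We write $X_M\to\mu$ if $M^{-1}\sum_m\delta_{x_m}$ converges weakly to $\mu$. All such limits belong to the convex and weakly compact set
$$
\Pcal=\{\mu=\rho\dd s\ |\ 0\le\rho\le1/\ell,\ \mu(\partial\Omega)=1\}.
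$$
A sequence $X_M\in\Xcal_M$ is {\em quasi-uniform} if its gaps are also $O(1/M)$. Its limiting density is then bounded away from zero. Sequences may be indexed by any infinite set of values of $M$.

For $\mu\in\Pcal$, we define $B_\mu(x)$ by \eqref{eq:body}, where $v\in C(\overline\Omega)$ is real and has Lipschitz boundary values. This set is compact, convex and symmetric, and it depends continuously on $x\in\Omega$ by interior estimates. Under a conformal map it transforms as a set of covectors. We put
$$
\Bcal_\mu=\{(x,\xi)\ |\ x\in\Omega,\ \xi\in{\rm int}\,B_\mu(x)\},
$$
which is open in $\R^4$. There is also a metric interpretation. By Kantorovich duality, the maximum of $v(x)-v(x')$ over the functions in \eqref{eq:body} is the Wasserstein distance between the harmonic measures of $x$ and $x'$, when boundary arcs are measured by $\mu$.

Suppose that $\rho$ is bounded away from zero. Let $S:\partial\Omega\to\R/\Z$ be the counterclockwise distribution function of $\mu$, and let $v_t$ be the harmonic function with the boundary values ${\rm dist}(S-t,\Z)$. Then $\partial_sv_t=\pm\rho$ on the open arcs $\Sigma_t^+=S^{-1}(t,t+\frac12)$ and $\Sigma_t^-=S^{-1}(t+\frac12,t+1)$, respectively.

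\begin{lemma}
\label{lem:volume}
If $\rho$ is bounded away from zero, then all the sets $B_\mu(x)$ contain a fixed disk around the origin, and $t\mapsto2\pi\nabla v_t(x)$ traverses $\partial B_\mu(x)$ once counterclockwise. Moreover, $|\Bcal_\mu|=2\pi^2$.
\end{lemma}

\begin{proof}
Linear functions $v$ give the first claim. For the second, we may assume that $\Omega$ is the unit disk $\D$ and $x=0$. Then
$$
2\pi\nabla v(0)=2i\int_0^{2\pi}e^{i\theta}j(\theta)\dd\theta,
$$
where $j=\partial_\theta v$ is subject only to $|j|\le\rho$ and $\int j=0$. The component in the direction $ie^{i\theta_0}$ equals $2\int(\cos(\theta-\theta_0)-c)j\dd\theta$ for every $c\in\R$. Take $c$ to be the $\mu$-median of $\cos(\theta-\theta_0)$. It follows that the unique maximizer is $j=\partial_\theta v_t$, where $t$ is such that $\Sigma_t^+$ has the midpoint $\theta_0=\theta_0(t)$. The map $t\mapsto\theta_0(t)$ is an increasing homeomorphism of circles, so the curve $\gamma(t)=2\pi\nabla v_t(0)$ has the image $\partial B_\mu(0)$. Differentiation gives
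\begin{equation}
\label{eq:tangent}
\gamma'(t)=4i\big(S^{-1}(t+\tfrac12)-S^{-1}(t)\big)=-8\sin\big(|\Sigma_t^+|/2\big)\,e^{i\theta_0(t)} .
\end{equation}
The tangent is nonzero and turns once counterclockwise, which proves the second claim.

Consequently, $|B_\mu(x)|=2\pi^2\int_0^1\det(\nabla v_t,\nabla\partial_tv_t)(x)\dd t$, with a positive integrand. It remains to show that this determinant has the integral one over $\Omega$ for each $t$. The function $\partial_tv_t$ is bounded and harmonic, with the values $\mp1$ on $\Sigma_t^\pm$. Map $\Omega$ conformally onto the strip $\R\times(-1,1)$ so that $\Sigma_t^+$ becomes the lower side. The integral is unchanged, and $\partial_tv_t$ becomes the second coordinate. The determinant is therefore $\partial_1v_t$. Since $v_t$ tends to $0$ and $\frac12$ at the left and right ends of the strip, the integral is $2\cdot\frac12=1$.
\end{proof}

\section{Bayesian inversion and optimal electrode positions}
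\label{sec:Bayes}
The measurement is modeled as
\begin{equation}
\label{eq:noise}
V=\Fcal(g)+\varepsilon_MW,\qquad\varepsilon_M>0,\qquad\varepsilon_M^{1/M}\to0,
\end{equation}
where $W$ is a standard Gaussian symmetric form, independent of $g$. For a prior distribution $P$ of $g$, the mean square error in the log-conductivity is
$$
\mathcal R(P,\Fcal)=\E\,\big\|ag-\E[ag\,|\,V]\big\|^2 .
$$
Let $\Gamma=(1-\Delta)^{-\nu-1}$ on $L^2(\R^2)$ be the Mat\'ern covariance, with $\nu>3$. The linearized A-optimality criterion of \cite{HSS} is
$$
\psi_{\rm lin}(X)=\mathcal R\big(\mathcal N(0,\Gamma),\Jcal\big),
$$
i.e., the trace of the posterior covariance of $ag$.

Consider also the priors that satisfy
\begin{equation}
\label{eq:moment}
\E\langle g,\phi\rangle^2\le\langle\Gamma\phi,\phi\rangle\qquad\text{for all real }\phi\in L^2(\Omega).
\end{equation}
The Gaussian posterior mean is a linear estimator, and in a linear model the error of such an estimator is monotone in the second moment of $g$. Hence
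\begin{equation}
\label{eq:leastfav}
\psi_{\rm lin}(X)=\max\{\mathcal R(P,\Jcal)\ |\ P\text{ satisfies }\eqref{eq:moment}\}.
\end{equation}
We define the nonlinear criterion in the same way:
$$
\psi_{\rm nl}(X)=\sup\{\mathcal R(P,\Upsilon)\ |\ P\text{ satisfies }\eqref{eq:moment}\text{ and }P(\Gcal)=1\}.
$$
Finally, we introduce
\begin{equation}
\label{eq:Psi}
\Psi(\mu)=\frac1{(2\pi)^2}\int_\Omega a(x)^2\int_{\R^2\setminus B_\mu(x)}|\xi|^{-2\nu-2}\dd\xi\dd x\in(0,\infty].
\end{equation}

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{sec:model}, assume \eqref{eq:noise} and $\nu>3$. Let $\psi$ be either $\psi_{\rm lin}$ or $\psi_{\rm nl}$.
\begin{itemize}
\item[(i)] If $X_M\in\Xcal_M$ and $X_M\to\mu$, then $\liminf M^{2\nu}\psi(X_M)\ge\Psi(\mu)$. If the sequence is also quasi-uniform, then $M^{2\nu}\psi(X_M)\to\Psi(\mu)$.
\item[(ii)] The functional $\Psi$ is convex and has a unique minimizer $\mu_{\rm opt}$ in $\Pcal$. Moreover,
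$$
M^{2\nu}\inf_{\Xcal_M}\psi\to\Psi(\mu_{\rm opt})<\infty,
$$
and every sequence $X_M\in\Xcal_M$ with $\psi(X_M)\le(1+o(1))\inf_{\Xcal_M}\psi$ satisfies $X_M\to\mu_{\rm opt}$.
\end{itemize}
\end{theorem}

The limit depends neither on the size $L$ of the ball nor on the point of linearization. By \v{S}id\'ak's inequality \cite{Sidak67}, the Gaussian prior conditioned on $\Gcal$ satisfies \eqref{eq:moment}. For quasi-uniform designs, its nonlinear mean square error is therefore at most $(\Psi(\mu)+o(1))M^{-2\nu}$, the value predicted by linearization.

Theorem~\ref{thm:main} rests on a deterministic sampling theorem, which we state in terms of semiclassical defect measures \cite{Zworski12}. For $\chi\in C_c^\infty(\R^4)$, let
$$
\Op(\chi)f(x)=\frac1{(2\pi)^2}\int e^{i\xi\cdot x}\chi(x,\xi/M)\hat f(\xi)\dd\xi,\qquad\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)\dd x .
$$
Every bounded sequence $f_M$ in $L^2(\R^2)$ has a subsequence along which $\|\Op(\chi)f_M\|^2\to\int|\chi|^2\dd\mathfrak m$ for all $\chi$. The positive measure $\mathfrak m$ is called a {\em defect measure}. It records the energy of $f_M$ at the position $x$ and the frequency $M\xi$. A subset of $\R^4$ is called {\em symmetric} if it is invariant under $\xi\mapsto-\xi$.

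\begin{theorem}
\label{thm:sampling}
Let $X_M\to\mu$ be quasi-uniform, and let $\varepsilon_M$ and $\nu$ be as above.
\begin{itemize}
\item[(i)] Suppose that $g_M,\tilde g_M\in\Gcal$ satisfy $|\Upsilon(g_M)-\Upsilon(\tilde g_M)|\le\varepsilon_M$, and that $h_M=a(g_M-\tilde g_M)$ satisfies $\|h_M\|\ge M^{-p}$ for some $p$. Then every defect measure of $h_M/\|h_M\|$ vanishes on $\Bcal_\mu$.
\item[(ii)] Let $K\subset\{(x,\xi)\,|\,x\in\Omega,\ \xi\notin B_\mu(x)\}$ be compact and symmetric, with $|K|>0$. For large $M$, there exist $g_M\in\Gcal$ such that $\Upsilon(g_M)=\Upsilon(-g_M)$, $\|ag_M\|\asymp M^{-\nu}$, and every defect measure of $ag_M/\|ag_M\|$ is a probability measure on $K$.
\end{itemize}
\end{theorem}

\section{Frequencies determined by the electrodes}
\label{sec:freq}
Throughout this section, $X_M\to\mu$ is quasi-uniform. We consider conductivities $\sigma,\tilde\sigma$ given by elements of $\Gcal$ and real functions $\kappa$, all depending on $M$, such that
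\begin{equation}
\label{eq:orth}
|\kappa|\le Ca,\qquad\Big|\int_\Omega\kappa\,(\sigma\tilde\sigma)^{1/2}\,\nabla u_I^\sigma\cdot\nabla u_J^{\tilde\sigma}\dd x\Big|\le\varepsilon_M|I||J|\quad\text{for all }I,J\in\R^M_\diamond .
\end{equation}
The constants $c,C>0$ never depend on $M$, and $O(M^{-\infty})$ means $O(M^{-p})$ for every $p$. Our aim is the following result.

\begin{proposition}
\label{prop:core}
There is $\delta>0$, depending only on $\Omega$ and the sequence of designs, with the following property. If \eqref{eq:orth} holds and $\|\kappa\|\ge M^{-p}$ for some $p$, then every defect measure of $\kappa/\|\kappa\|$ vanishes on $\Bcal_\mu^\delta:=\Bcal_\mu\cup(\R^2\times\{|\xi|<\delta\})$.
\end{proposition}

The potentials and the integral in \eqref{eq:orth} are conformally invariant. A Riemann map extends to a diffeomorphism between neighborhoods of the closed domains. It changes gaps and norms by bounded factors, and it transports defect measures by its cotangent lift, up to a positive density. Until the proposition has been proved, we may therefore assume that $\Omega=\D$. We write $z$ for the point $x$ and set $d=1-|z|$.

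\subsection{Potentials generated by rational functions}
Put $q=-\frac12\partial\log\sigma$, where $\partial$ and $\dbar$ are the Wirtinger derivatives. By the choice of $a$,
\begin{equation}
\label{eq:flat}
|q|+|\nabla q|+|\kappa|\le C_pd^p\qquad\text{for every }p .
\end{equation}
We call $r=\sum_mc_m/(z-x_m)$ {\em admissible} if $(c_m)\in\R^M_\diamond$. Equivalently, $r$ is rational, its poles are simple and lie at electrodes, $r=O(z^{-2})$ at infinity, and ${\rm Re}(zr)=0$ on $\partial\D\setminus X_M$. The equivalence holds because, on $\partial\D$, the function $z/(z-x_m)$ has the real part $\frac12$ and an unbounded imaginary part.

\begin{lemma}
\label{lem:similar}
Let $r\ne0$ be admissible. Suppose that $A\in W^{1,4}(\D)$ is real on $\partial\D$ and satisfies $\dbar A=q(\bar r/r)\bar A$. Then $I_m=-2\pi c_mA(x_m)$ defines an element of $\R_\diamond^M$, and $rA=\sigma^{1/2}\partial u_I^\sigma$.
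\end{lemma}

\begin{proof}
The function $f=rA$ satisfies $\dbar f=q\bar f$. Hence $\dbar(\sigma^{-1/2}f)=\sigma^{-1/2}(q\bar f+\bar qf)$ is real, and $\dbar(\sigma^{1/2}f)=\sigma^{1/2}(q\bar f-\bar qf)$ is imaginary. The first fact gives $\sigma^{-1/2}f=\partial u$ for a real function $u$, and the second gives $\nabla\cdot\sigma\nabla u=0$. The normal derivative $2{\rm Re}(zf)$ of $u$ vanishes off the electrodes.

Let $u^0=-\pi^{-1}\sum_mI_m\log|z-x_m|$. Since $A$ is H\"older continuous with the exponent $\frac12$, both $\nabla(u-u^0)$ and the divergence-free field $\sigma\nabla u-\nabla u^0$ are $O(\sum_m|z-x_m|^{-1/2})$. The latter field has the constant normal component $\sum_mI_m/(2\pi)$ off the electrodes. The divergence theorem gives first $\sum_mI_m=0$, and then \eqref{eq:var} for $w=u-u^0$.
\end{proof}

Next we approximate exponentials by admissible functions. Fix an integer $n_0\ge1$, and call every $n_0$th electrode {\em reserved}. The quadrature weights below are obtained by the norming set argument of \cite{Mhaskar01}.

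\begin{lemma}
\label{lem:quad}
There is $\delta_0=\delta_0(n_0)>0$ such that the following holds for large $M$. For $k\in\C$ with $|k|\le\delta_0M$ and $\omega\in\{1,i\}$, there is an admissible function $r_{k,\omega}$ with poles only at reserved electrodes, with residues bounded by $e^{CM}$, and with
$$
r_{k,\omega}(z)=\omega e^{kz}\big(1+E(z)\big),\qquad|E(z)|\le Cd^{-1}e^{-\delta_0Md},\qquad z\in\D .
$$
\end{lemma}

\begin{proof}
Choose an integer $n\asymp M$ such that the gaps between reserved electrodes are at most $1/n$. By Bernstein's inequality, the maximum modulus of a real trigonometric polynomial of degree at most $n$ is at most twice its maximum modulus on these electrodes. The Hahn--Banach theorem gives real weights $\lambda_m$, supported on them, such that $\sum|\lambda_m|\le2$ and
$$
\mathcal E[\phi]:=\sum_m\lambda_m\phi(x_m)-\frac1{2\pi}\int_0^{2\pi}\phi(e^{i\theta})\dd\theta
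$$
vanishes for all trigonometric polynomials $\phi$ of degree at most $n$. Let $\mathcal E$ act in the variable $y$. Laurent expansion shows that $|\mathcal E[1/(y-z)]|\le3|z|^n/d$. It also shows that $|\mathcal E[\phi]|\le C(3/4)^n\max|\phi|$ if $\phi$ is holomorphic on the annulus $\frac34\le|y|\le\frac43$, the maximum being taken over this annulus.

The function $j(y)=\omega ye^{ky}+\bar\omega y^{-1}e^{\bar k/y}$ is real and has mean zero on $\partial\D$. Therefore
$$
r_{k,\omega}(z)=\sum_m\lambda_m\frac{j(x_m)-\mathcal E[j]}{x_m-z}
$$
is admissible, and its residues obey the stated bound. The means of $j(y)/(y-z)$ and $1/(y-z)$ over $\partial\D$ are $\omega e^{kz}$ and $0$. Hence
$$
r_{k,\omega}(z)-\omega e^{kz}=\mathcal E\Big[\frac{j(y)}{y-z}\Big]-\mathcal E[j]\,\mathcal E\Big[\frac1{y-z}\Big].
$$
The last product is at most $Ce^{4|k|}(3/4)^n/d$, and so is the first term if $|z|\le\frac12$. If $|z|>\frac12$, write $j(y)=(j(y)-j(z))+j(z)$. The difference quotient is bounded by $Ce^{4|k|}$ on $\frac14\le|y|\le4$ by the maximum principle, so its contribution obeys the same estimate. Moreover,
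$$
|e^{\bar k/z}|=e^{{\rm Re}(kz)/|z|^2}\le|e^{kz}|e^{3|k|d},
$$
whence $|j(z)|\le3|e^{kz}|e^{3|k|d}$. Altogether,
$$
|E(z)|\le Cd^{-1}\big(e^{5|k|}(3/4)^n+e^{(3|k|-n)d}\big).
$$
It suffices to choose $\delta_0$ so that $\delta_0M\le n/40$.
\end{proof}

\subsection{An inequality for the Fourier transform}
Let $\eta\in\{-1,0,1\}^M$ have zero sum and vanish at the reserved electrodes. With $x_m=e^{i\theta_m}$, define
$$
r_0(z)=\prod_m\big(e^{-i\theta_m/2}(z-x_m)\big)^{\eta_m},\qquad R=\frac{r_0'}{r_0}=\sum_m\frac{\eta_m}{z-x_m}.
$$
The function $r_0$ is real on $\partial\D$, so the products $r_0^{\pm1}r_{k,\omega}$ are admissible. Their residues are at most $e^{CM}$. Indeed, the $l$th nearest neighbor of an electrode is at a distance between $cl/M$ and $2$, and $\prod_{l\le M}(M/l)\le e^M$.

For $\alpha,\xi\in\R^2\simeq\C$, put $k=(\bar\alpha-i\bar\xi)/2$ and $\tilde k=(\bar\alpha+i\bar\xi)/2$. Then
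$$
kz+\overline{\tilde kz}=\alpha\cdot x-i\,\xi\cdot x,\qquad2|k|=|\xi-i\alpha|,\qquad2|\tilde k|=|\xi+i\alpha| .
$$

\begin{lemma}
\label{lem:fourier}
Assume \eqref{eq:orth} and $|k|,|\tilde k|\le\delta_0M$. Suppose that
\begin{equation}
\label{eq:nonstat}
|R+k|\ge\Lambda,\qquad|R-\tilde k|\ge\Lambda,\qquad|R'|\le C_0\Lambda d^{-2}\qquad\text{where }d\ge M^{-1/2}.
\end{equation}
There are constants $\Lambda_0$ and $C$, depending only on $C_0$, $a$ and $L$, such that for $\Lambda\ge\Lambda_0$ the function $F=\kappa\,(r_0/\bar r_0)\,e^{\alpha\cdot x}$ satisfies
\begin{equation}
\label{eq:fourier}
|\hat F(\xi)|^2\le\frac C{\Lambda^2}\int_{\R^2}\frac{|\hat F(\xi')|^2}{1+|\xi'-\xi|^2}\dd\xi'+O(M^{-\infty}).
\end{equation}
For fixed $\alpha$, the remainder is uniform in $\xi$ and $\Lambda$.
\end{lemma}

\begin{proof}
The real-linear operator
$$
Tf(z)=\frac1\pi\int_\D\Big(\frac{f(y)}{z-y}+\frac{z\overline{f(y)}}{1-z\bar y}\Big)\dd y_1{\rm d}y_2
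$$
is bounded from $L^4(\D)$ to $W^{1,4}(\D)$ and satisfies $\dbar Tf=f$ \cite{Vekua62}. The boundary values of $Tf$ are real and have mean zero. These properties determine $Tf$, so $T\dbar Y=Y$ for compactly supported $Y\in W^{1,4}(\D)$.

Let $q_M$ be obtained from $q$ by a smooth cutoff in $M^{1/2}d$, so that $q_M=0$ for $d\le M^{-1/2}$ and $q_M=q$ for $d\ge2M^{-1/2}$. Then $q_M$ still satisfies \eqref{eq:flat}, and $q-q_M=O(M^{-\infty})$. Set $\varphi=2\arg(r_0e^{kz})$ and
$$
\mathcal SA=T(q_Me^{-i\varphi}\bar A).
$$
Clearly $\|\mathcal SA\|_{W^{1,4}}\le C\|A\|_\infty$. Since $|\dbar\varphi|=|R+k|$, the function $Y=iq_M\bar A/\dbar\varphi$ satisfies $\|Y\|_{W^{1,4}}\le C\Lambda^{-1}\|A\|_{W^{1,4}}$ by \eqref{eq:flat} and \eqref{eq:nonstat}. The identity
$$
\mathcal SA=e^{-i\varphi}Y-T(e^{-i\varphi}\dbar Y)
$$
gives $\|\mathcal SA\|_\infty\le C\Lambda^{-1}\|A\|_{W^{1,4}}$. Thus $\mathcal S^2$ has norm at most $C/\Lambda$ on $W^{1,4}(\D)$, and the operators $1\mp\mathcal S$ have uniformly bounded inverses for $\Lambda\ge\Lambda_0$. Furthermore, $(1\mp\mathcal S)^{-1}1=A_1\pm A_2$, where $A_1=(1-\mathcal S^2)^{-1}1$ and $A_2=\mathcal SA_1$ satisfy
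\begin{equation}
\label{eq:amp}
\|A_1-1\|_{W^{1,4}}+\|A_2\|_\infty\le C/\Lambda,\qquad\|A_2\|_{W^{1,4}}\le C .
\end{equation}

Now take $r=r_0r_{k,\omega}$. We have $|(1+\bar E)/(1+E)-1|\le4|E|$, so Lemma~\ref{lem:quad} and \eqref{eq:flat} give
$$
\|q\bar r/r\mp q_Me^{-i\varphi}\|_\infty=O(M^{-\infty}),
$$
with the upper sign for $\omega=1$ and the lower one for $\omega=i$. The equation $A=1+T(q(\bar r/r)\bar A)$ therefore has a solution $A=A_1\pm A_2+O(M^{-\infty})$ in $W^{1,4}(\D)$. By Lemma~\ref{lem:similar}, $rA=\sigma^{1/2}\partial u_I^\sigma$ with $|I|\le e^{CM}$. The same construction for $\tilde\sigma$ and $\tilde r=r_0^{-1}r_{\tilde k,\tilde\omega}$ gives $\tilde A_1$, $\tilde A_2$ and a current pattern $J$.

Insert these potentials in \eqref{eq:orth}, using $\nabla u\cdot\nabla\tilde u=4{\rm Re}(\partial u\,\overline{\partial\tilde u})$. We have $\varepsilon_Me^{CM}=O(M^{-\infty})$, and \eqref{eq:flat} allows us to drop the factors $1+E$. The result is
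$$
{\rm Re}\Big(\omega\overline{\tilde\omega}\int Fe^{-i\xi\cdot x}(A_1\pm A_2)\overline{(\tilde A_1\pm\tilde A_2)}\dd x\Big)=O(M^{-\infty}),
$$
where the two signs are determined by $\omega$ and $\tilde\omega$. Denote $Z_l=\int Fe^{-i\xi\cdot x}A_l\overline{\tilde A_l}\dd x$. The sum of the cases $(\omega,\tilde\omega)=(1,1),(i,i)$ controls ${\rm Re}(Z_1+Z_2)$. The difference of the cases $(i,1),(1,i)$ controls ${\rm Im}(Z_1-Z_2)$. Hence $Z_1+\bar Z_2=O(M^{-\infty})$.

By \eqref{eq:amp}, both $A_1\overline{\tilde A_1}-1$ and $A_2\overline{\tilde A_2}$ have extensions to $\R^2$ with $H^1$ norms at most $C/\Lambda$. It follows that $|\hat F(\xi)|\le C\Lambda^{-1}\|Fe^{-i\xi\cdot x}\|_{H^{-1}}+O(M^{-\infty})$, which is \eqref{eq:fourier}.
\end{proof}

Suppose that \eqref{eq:fourier} holds with $\Lambda=\Lambda(\xi)$ for all $\xi$ in a set $U$ of measure $O(M^2)$. The kernel $(1+|\xi|^2)^{-1}$ belongs to $L^2(\R^2)$, so integration and the Schwarz inequality give
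\begin{equation}
\label{eq:integrated}
\int_U|\hat F|^2\dd\xi\le C\|\Lambda^{-2}\|_{L^2(U)}\|F\|^2+O(M^{-\infty}).
\end{equation}
If there is no remainder in \eqref{eq:fourier}, there is none in \eqref{eq:integrated}, and $U$ may have infinite measure.

\subsection{Proof of Proposition~\ref{prop:core}}
Let $f_M=\kappa/\|\kappa\|$. Since $\|\kappa\|\ge M^{-p}$, the estimates \eqref{eq:fourier} and \eqref{eq:integrated} remain true with $f_M$ in place of $\kappa$. Pass to a subsequence along which $f_M$ has the given defect measure $\mathfrak m$ and a weak limit $f$.

{\em Step 1: the weak limit vanishes.} Take $n_0=1$ and $\eta=0$, so that $r_0=1$. Then \eqref{eq:nonstat} holds with $\Lambda=\frac12\min|\xi\pm i\alpha|$. Weak convergence in $L^2$ with a fixed compact support implies strong convergence in $H^{-1}$. Hence $F=fe^{\alpha\cdot x}$ satisfies \eqref{eq:fourier}, without the remainder, for all $\alpha$ and $\xi$ with $\Lambda\ge\Lambda_0$.

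Apply \eqref{eq:integrated} to $U=\{\Lambda\ge N\}$, where $\|\Lambda^{-2}\|_{L^2(U)}\le C/N$. For a large $N$ independent of $\alpha$, at least half of $\|\hat F\|^2$ therefore lies in the complement of $U$. This complement consists of two disks of radius $2N$. Consequently,
\begin{equation}
\label{eq:reverse}
\|fe^{\alpha\cdot x}\|_{L^2}\le C\|fe^{\alpha\cdot x}\|_{L^1}\qquad\text{for all }\alpha\in\R^2 .
\end{equation}
Suppose that $f\ne0$, and let $b$ be the maximum of ${\rm Re}\,z$ on its support. For $\alpha=(t,0)$ with $t>0$, and any $\beta>0$,
$$
\|F\|_{L^1}\le(2\beta)^{1/2}\|F\|_{L^2}+e^{t(b-\beta)}\|f\|_{L^1},\qquad\|F\|_{L^2}\ge c_\beta e^{t(b-\beta/2)} .
$$
This contradicts \eqref{eq:reverse} if $\beta$ is small and $t\to\infty$. Thus $f=0$.

{\em Step 2: low frequencies.} By Step 1, $\int_{|\xi|\le N}|\hat f_M|^2\to0$ for every $N$. For large $N$, the estimate \eqref{eq:integrated} with $\alpha=0$ bounds the integral over $N\le|\xi|\le\delta_0M$ by $C/N+o(1)$. Hence $\int_{|\xi|\le\delta_0M}|\hat f_M|^2\to0$, and $\mathfrak m$ vanishes on $\R^2\times\{|\xi|<\delta_0(1)\}$.

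{\em Step 3: the rest of $\Bcal_\mu$.} By Lemma~\ref{lem:volume}, it suffices to show that $\mathfrak m$ vanishes near the graph of $2\pi\tau\nabla v_t$ over $\D$, for any fixed $t$ and $0<\tau<1$. Choose $n_0$ with $1-1/n_0>\tau$. Each arc $\Sigma_t^\pm$ contains $(\frac12+o(1))M$ electrodes. Select $\lfloor\tau M/2\rfloor$ unreserved electrodes from each arc, spread as evenly as possible in their order along it. Put $\eta_m=\pm1$ at the selected electrodes of $\Sigma_t^\pm$, and $\eta_m=0$ elsewhere. The selected electrodes have gaps $O(1/M)$, and $M^{-1}\sum\eta_m\delta_{x_m}\to\tau\,\partial_sv_t\dd s$ weakly.

We claim that $|R|\ge cM$ where $d\ge M^{-1/2}$. Let $y,y'$ be the end points of $\Sigma_t^+$. Let $z\mapsto\zeta$ be a M\"obius map of $\D$ onto the upper half-plane that sends $\Sigma_t^+$ to $(0,\infty)$, and let $\zeta_m$ be the image of $x_m$. At the selected electrodes, $\eta_m\zeta_m>0$. Since $\sum\eta_m=0$,
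$$
{\rm Im}\Big(\zeta\frac{{\rm d}\log r_0}{{\rm d}\zeta}\Big)={\rm Im}\sum_{\eta_m\ne0}\frac{\eta_m\zeta_m}{\zeta-\zeta_m}=-\sum_{\eta_m\ne0}\frac{|\zeta_m|\,{\rm Im}\,\zeta}{|\zeta-\zeta_m|^2}.
$$
In the variable $z$, this yields
$$
|R(z)|\ge\sum_{\eta_m\ne0}\frac{|x_m-y||x_m-y'|}{|z-y||z-y'|}\cdot\frac{1-|z|^2}{2|z-x_m|^2}.
$$
There is an arc of length $cd$ within distance $Cd$ of $z$ and at distance at least $cd$ from $y$ and $y'$. It contains at least $cMd$ selected electrodes, and each of them contributes at least $c/d$. This proves the claim.

Also $|R'|\le Md^{-2}$. Thus there is $\delta_1>0$ such that Lemma~\ref{lem:fourier} applies with $\alpha=0$, $|\xi|\le\delta_1M$ and $\Lambda=cM/2$. Put $\varphi_0=2\arg r_0$. By \eqref{eq:integrated}, the Fourier transform of $e^{i\varphi_0}f_M$ has squared $L^2$ norm $O(1/M)$ on $\{|\xi|\le\delta_1M\}$.

The bounded harmonic function $\varphi_0$ has piecewise constant boundary values, with the jump $-2\pi\eta_m$ at $x_m$. Hence $\nabla\varphi_0/M\to-2\pi\tau\nabla v_t$ locally uniformly in $\D$, with all derivatives. Multiplication by $e^{i\varphi_0}$ shifts defect measures over $\D$ by this limiting covector. It follows that $\mathfrak m$ vanishes on $\{x\in\D,\ |\xi-2\pi\tau\nabla v_t(x)|<\delta_1\}$. This completes the proof.

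\subsection{A stability estimate}
We return to $\Omega$, and decrease $\delta$ so that $\Omega\times\{|\xi|<\delta\}\subset\Bcal_\mu$.

\begin{corollary}
\label{cor:stab}
Let $\chi\in C_c^\infty(\Bcal_\mu^\delta)$ and $\beta,p>0$. If $M$ is large enough, then for all $g,\tilde g$ in the domain of $\Fcal$, the difference $h=a(g-\tilde g)$ satisfies
$$
\|\Op(\chi)h\|\le\beta\|h\|+M^{-p}\,\Theta,\qquad\Theta:=\|g-\tilde g\|_\infty+\varepsilon_M^{-1}|\Fcal(g)-\Fcal(\tilde g)| .
$$
\end{corollary}

\begin{proof}
Suppose that the estimate fails along a sequence. Then $\Theta>0$ and $\|h\|\ge cM^{-p}\Theta$. If $\Fcal=\Jcal$, Proposition~\ref{prop:core} applies to $\kappa=h/\Theta$ and $\sigma=\tilde\sigma=\sigma_\ast$. It gives $\|\Op(\chi)h\|=o(\|h\|)$, a contradiction.

If $\Fcal=\Upsilon$, the proposition applies to $\kappa=2\sinh(h/2)/\Theta$, by \eqref{eq:aless}. We must have $\|h\|_\infty\to0$. Otherwise a subsequence of the functions $h$ would converge uniformly to a nonzero limit. Then $\kappa/\|\kappa\|$ would converge in $L^2$, and its defect measure would have unit mass on $\{\xi=0\}$, which the proposition excludes. Hence $\kappa/\|\kappa\|-h/\|h\|\to0$ in $L^2$, and we reach the same contradiction as before.
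\end{proof}

Theorem~\ref{thm:sampling}(i) follows at once, because $\Theta\le2L+1$ under its assumptions.

\section{Asymptotics of the design criteria}
\label{sec:asymp}
We prove the upper and the lower bound for a quasi-uniform sequence $X_M\to\mu$. Afterwards, we treat general designs and the minimization.

\subsection{Upper bound}
\label{sec:upper}
Let $P$ be the Gaussian prior if $\Fcal=\Jcal$, and any of the priors in the definition of $\psi_{\rm nl}$ if $\Fcal=\Upsilon$. Given $V$, draw $\tilde g$ from the posterior independently of $g$. Then $\E\|h\|^2=2\mathcal R(P,\Fcal)$. The pairs $(g,V)$ and $(\tilde g,V)$ have the same distribution, so both $V-\Fcal(g)$ and $V-\Fcal(\tilde g)$ are distributed as $\varepsilon_MW$. Hence $\E\Theta^2\le CM^2$.

Take $\chi\in C_c^\infty(\Bcal_\mu^\delta)$ with $0\le\chi\le1$ and $\chi=1$ on $\overline\Omega\times\{|\xi|\le\delta/2\}$. Let $\mathcal Tg$ be the restriction of $(1-\Op(\chi))(ag)$ to $\Omega$. For $0<\beta<1$, Corollary~\ref{cor:stab} gives
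$$
(1-\beta)\|h\|\le\|\mathcal Tg-\mathcal T\tilde g\|+M^{-\nu-2}\Theta .
$$
Let $e_\xi(x)=e^{i\xi\cdot x}$. By conditional independence and \eqref{eq:moment},
$$
\tfrac12\E\|\mathcal Tg-\mathcal T\tilde g\|^2\le\E\|\mathcal Tg\|^2\le\tr(\mathcal T\Gamma\mathcal T^*)=\frac1{(2\pi)^2}\int\frac{\|\mathcal Te_\xi\|^2}{(1+|\xi|^2)^{\nu+1}}\dd\xi .
$$
For $x\in\Omega$,
$$
\mathcal Te_\xi(x)=\frac{e_\xi(x)}{(2\pi)^2}\int\Big(1-\chi\Big(x,\frac{\xi+\xi'}M\Big)\Big)\hat a(\xi')e^{i\xi'\cdot x}\dd\xi' .
$$
As $\hat a$ decays rapidly, this is $O(M^{-\infty})$ for $|\xi|\le\delta M/4$. For all $\xi$, it equals $e_\xi a(1-\chi(x,\xi/M))+O(1/M)$. Rescaling $\xi$ and letting $\beta\to0$, we obtain
$$
\limsup_{M\to\infty}M^{2\nu}\psi(X_M)\le\frac1{(2\pi)^2}\int_\Omega\int_{\R^2}a^2(1-\chi)^2|\xi|^{-2\nu-2}\dd\xi\dd x,
$$
since all the estimates are uniform in $P$. Let $\chi$ tend to one pointwise on $\Bcal_\mu$. By dominated convergence, the right-hand side tends to $\Psi(\mu)$.

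\subsection{Lower bound}
We need the standard count of functions that are localized in a region of phase space.

\begin{lemma}
\label{lem:landau}
For a compact symmetric set $K\subset\R^4$ with $|K|>0$, there are subspaces $E_M(K)\subset L^2(\R^2;\R)$ of dimension $(M/2\pi)^2|K|+o(M^2)$ with the following properties. Every defect measure of a sequence of unit vectors from $E_M(K)$ is a probability measure on $K$. For $\chi\in C_c^\infty(\R^4)$, the squared Hilbert--Schmidt norm of $\Op(\chi)$ on $E_M(K)$ is $(M/2\pi)^2\int_K|\chi|^2+o(M^2)$.
\end{lemma}

\begin{proof}
Let $\phi_{x,\xi}(y)=(M/\pi)^{1/2}e^{iM\xi\cdot y-M|y-x|^2/2}$, and set
$$
\mathcal A=(M/2\pi)^2\int_K\langle\,\cdot\,,\phi_{x,\xi}\rangle\phi_{x,\xi}\dd x\dd\xi .
$$
Then $0\le\mathcal A\le1$ and $\tr\,\mathcal A=(M/2\pi)^2|K|$. By the symmetry of $K$, the operator preserves real functions. Since $|\langle\phi_{x,\xi},\phi_{x',\xi'}\rangle|^2=e^{-M(|x-x'|^2+|\xi-\xi'|^2)/2}$, we have $\tr(\mathcal A-\mathcal A^2)=o(M^2)$.

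Let $E_M(K)$ be the real spectral subspace of $\mathcal A$ for $[1-t_M,1]$, where $t_M\to0$ sufficiently slowly. The spectral projection differs from $\mathcal A$ by $o(M^2)$ in the trace norm. This gives the dimension. It also gives the Hilbert--Schmidt norm, because $\|\Op(\chi)\phi_{x,\xi}\|\to|\chi(x,\xi)|$. Finally, unit vectors $w\in E_M(K)$ satisfy $\|w-\mathcal Aw\|\le t_M$, and $(1-\Op(\chi))\mathcal A\to0$ in norm whenever $\chi=1$ near $K$ \cite{Zworski12}. This gives the claim about defect measures.
\end{proof}

\begin{proposition}
\label{prop:lower}
Let $X_M\to\mu$ be quasi-uniform and $0<\Psi'<\Psi(\mu)$. For large $M$, there is a prior $P$ on $\Gcal$ that satisfies \eqref{eq:moment}, is invariant under $g\mapsto-g$, and has the properties
$$
\Fcal(g)=\Fcal(-g)\quad\text{almost surely},\qquad\E\|ag\|^2\ge\Psi'M^{-2\nu}.
$$
\end{proposition}

\begin{proof}
{\em Step 1: two subspaces.} Choose a compact symmetric set $K_1\subset\{x\in\Omega,\ \xi\notin B_\mu(x)\}$ with
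$$
\Psi_1:=\frac1{(2\pi)^2}\int_{K_1}a^2|\xi|^{-2\nu-2}\dd x\dd\xi>\Psi' .
$$
Put $b_1=1+\max_{K_1}a^2|\xi|^{-2\nu-2}$. Fix $\beta>0$ with $2\beta<|K_1|/(2\pi)^2$ and $2\beta b_1<\Psi_1-\Psi'$, and let $n=\lceil\beta M^2\rceil$. By Lemma~\ref{lem:volume}, there is a compact symmetric set $K_0\subset\Bcal_\mu\setminus\{\xi=0\}$ of positive measure with $|K_0|/(2\pi)^2>\frac12-\beta$. For large $M$, the dimensions $N_l$ of $E_l=E_M(K_l)$ satisfy
\begin{equation}
\label{eq:dims}
N_0\ge M^2/2-n,\qquad N_1>2n .
\end{equation}

Take an even function $\zeta\in C_c^\infty(\R^2\setminus\{0\})$ with $0\le\zeta\le1$ that equals one at all frequencies occurring in $K_0\cup K_1$. For real $w\in L^2(\R^2)$, define
$$
g_w=\Gamma^{1/2}\zeta(-i\nabla/M)w,\qquad Hw=M^{\nu+1}ag_w .
$$
Then $H=\Op(a\zeta|\xi|^{-\nu-1})+o(1)$ in the operator norm. The Schwarz inequality in the Fourier variable gives $\|g_w\|_{C^2}\le CM^{2-\nu}\|w\|$. Since $\nu>3$, we have $g_w\in\Gcal$ whenever $\|w\|^2\le N_1$ and $M$ is large. Set $E=E_0+E_1$ and
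$$
\mathcal Z=\{w\in E\ |\ \|w\|^2\le N_1,\ \Fcal(g_w)=\Fcal(-g_w)\}.
$$
This set is compact, contains the origin, and satisfies $\mathcal Z=-\mathcal Z$.

Take $\chi\in C_c^\infty(\Bcal_\mu)$ that equals one near $K_0$. By Lemma~\ref{lem:landau}, uniformly in $w_l\in E_l$,
$$
\|\Op(\chi)Hw_0\|\ge c\|w_0\|,\qquad\|\Op(\chi)Hw_1\|=o(\|w_1\|).
$$
In particular, the sum $E_0+E_1$ is direct. Corollary~\ref{cor:stab} gives $\|\Op(\chi)Hw\|=o(M)$ uniformly on $\mathcal Z$. As $\|w_1\|\le\|w\|+\|w_0\|$, we conclude that
\begin{equation}
\label{eq:w0}
\|w_0\|=o(M)\qquad\text{uniformly for }w=w_0+w_1\in\mathcal Z .
\end{equation}

{\em Step 2: the Borsuk--Ulam argument.} Let $Q$ be the symmetric operator on $E$ with $\langle Qw,w\rangle=\|Hw\|^2$. By Lemma~\ref{lem:landau}, its compression to $E_1$ has norm at most $b_1$ and the trace $T_1=(\Psi_1+o(1))M^2$. We claim that
\begin{equation}
\label{eq:dual}
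\max_{w\in\mathcal Z}\langle(Q-G)w,w\rangle+\tr\,G\ge T_1-2nb_1-o(M^2),
\end{equation}
uniformly over the positive semidefinite operators $G$ on $E$.

If $\tr\,G\ge T_1$, take $w=0$. Otherwise, the eigenvectors of $G$ with eigenvalues above $T_1/n$ span a space $U$ of dimension at most $n$. Let $G'$ be obtained from $G$ by replacing these eigenvalues by zero. Then $\|G'\|\le T_1/n\le C$. Let $\lambda_1\ge\dots\ge\lambda_{N_1}$ be the eigenvalues of the compression of $Q-G'$ to $E_1$, and let $E_1'$ be spanned by its first $2n+1$ eigenvectors. Since $\lambda_1\le b_1$,
\begin{equation}
\label{eq:eig}
(N_1-2n)\lambda_{2n+1}\ge\sum_{l>2n}\lambda_l\ge T_1-\tr\,G-2nb_1 .
\end{equation}
On the sphere $\|w\|^2=N_1-2n$ of $E_0+E_1'$, consider the continuous odd map
$$
w\mapsto\big(\Fcal(g_w)-\Fcal(-g_w),\ {\rm proj}_Uw\big).
$$
By \eqref{eq:dims}, $\dim(E_0+E_1')>M^2/2+n$, which exceeds the dimension of the target space. The Borsuk--Ulam theorem provides a zero $w$. Thus $w\in\mathcal Z$ and $Gw=G'w$. The operators $Q$ and $G'$ are uniformly bounded, so \eqref{eq:w0} gives
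$$
\langle(Q-G)w,w\rangle=\langle(Q-G')w_1,w_1\rangle+o(M^2)\ge(N_1-2n)\lambda_{2n+1}-o(M^2).
$$
Together with \eqref{eq:eig}, this proves \eqref{eq:dual}.

{\em Step 3: duality.} For probability measures $P'$ on $\mathcal Z$, consider
$$
\int\langle(Q-G)w,w\rangle\dd P'(w)+\tr\,G .
$$
This expression is affine and continuous in each of $P'$ and $G$, and the measures form a weakly compact convex set. By the minimax theorem \cite{Sion58}, there is a single $P'$ for which it is at least the right-hand side of \eqref{eq:dual} for all $G\ge0$.

Taking $G$ to be large multiples of rank one projections gives $\int\langle w,\phi\rangle^2\dd P'\le\|\phi\|^2$ for all $\phi$. Taking $G=0$ gives $\int\|Hw\|^2\dd P'\ge\Psi'M^2$ for large $M$. Both properties survive when $P'$ is symmetrized under $w\mapsto-w$. Let $P$ be the resulting distribution of $g_w$. It satisfies \eqref{eq:moment} because $0\le\zeta\le1$, and it has the other properties by construction.
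\end{proof}

Step 1 also proves Theorem~\ref{thm:sampling}(ii). Take $\Fcal=\Upsilon$ and $K_1=K$. By \eqref{eq:dims}, $\dim E>M(M-1)/2$, so the Borsuk--Ulam theorem gives $w\in\mathcal Z$ with $\|w\|^2=N_1$. By \eqref{eq:w0}, $Hw=Hw_1+o(M)$ in $L^2$. The symbol of $H$ is positive on $K$, so $g_M=g_w$ has the asserted properties.

Under the prior of Proposition~\ref{prop:lower}, the pairs $(g,V)$ and $(-g,V)$ have the same distribution. The posterior mean therefore vanishes, and $\mathcal R(P,\Fcal)=\E\|ag\|^2$. By the definition of $\psi_{\rm nl}$ and by \eqref{eq:leastfav}, both criteria satisfy $\liminf M^{2\nu}\psi(X_M)\ge\Psi(\mu)$. Together with Section~\ref{sec:upper}, this proves Theorem~\ref{thm:main}(i) for quasi-uniform designs.

\subsection{Completion of the proof of Theorem~\ref{thm:main}}
\label{sec:completion}
{\em Semicontinuity.} Suppose that $\mu_n\to\mu$ in $\Pcal$, $y_n\to x$ in $\Omega$, and $\xi\in B_{\mu_n}(y_n)$ for infinitely many $n$. The Arzel\`a--Ascoli theorem, applied to the boundary values in \eqref{eq:body}, gives $\xi\in B_\mu(x)$. By Fatou's lemma, the inner integral in \eqref{eq:Psi} is lower semicontinuous in $(x,\mu)$, and $\Psi$ is lower semicontinuous on $\Pcal$.

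{\em General designs.} Let $X_M\in\Xcal_M$ and $X_M\to\mu$. Pass to a subsequence that realizes $\liminf M^{2\nu}\psi(X_M)$. For $N>\ell$, add electrodes so that each gap longer than $2N/M$ is divided into parts with lengths in $[N/M,2N/M]$. The enlarged designs are quasi-uniform and have at most $(1+|\partial\Omega|/N)M$ electrodes. Along a further subsequence, they converge to some $\mu_N\in\Pcal$, and $\mu_N\to\mu$ as $N\to\infty$.

The forms $\Fcal(g)$ of the original design are restrictions of those of the enlarged one. The priors that Proposition~\ref{prop:lower} gives for the enlarged designs thus satisfy $\Fcal(g)=\Fcal(-g)$ for the original designs as well. Hence
$$
\liminf M^{2\nu}\psi(X_M)\ge(1+|\partial\Omega|/N)^{-2\nu}\Psi(\mu_N).
$$
Letting $N\to\infty$ completes the proof of (i).

{\em Convexity and uniqueness.} Let $\varrho_\mu(x,\theta)=\max\{t\ge0\,|\,te^{i\theta}\in B_\mu(x)\}$. In polar coordinates,
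$$
\Psi(\mu)=\frac1{8\pi^2\nu}\int_\Omega a(x)^2\int_0^{2\pi}\varrho_\mu(x,\theta)^{-2\nu}\dd\theta\dd x .
$$
By \eqref{eq:body}, $B_{t\mu+(1-t)\mu'}(x)\supset tB_\mu(x)+(1-t)B_{\mu'}(x)$ for $0\le t\le1$. Thus $\varrho_\mu$ is concave in $\mu$, and $\Psi$ is convex. A minimizer exists by compactness. The minimum is finite, since $\Psi$ is finite at the normalized arc length measure $\mu_0\in\Pcal$.

Let $\mu$ and $\mu'$ be minimizers. The function $t\mapsto t^{-2\nu}$ is decreasing and strictly convex, so $\varrho_\mu=\varrho_{\mu'}>0$ almost everywhere. Hence $B_\mu(x)=B_{\mu'}(x)$ for almost every $x$, and by continuity for every $x$. To see that these sets determine $\mu$, assume that $\Omega=\D$. They determine the maximum of $\partial_\theta v(te^{i\theta})$ over the functions in \eqref{eq:body}. This maximum is at most the Poisson integral of $\rho$. It is at least the Poisson integral of the function that equals $\rho$ on an arc of mass $\frac12$ around $e^{i\theta}$ and $-\rho$ elsewhere. Both bounds tend to $\rho(e^{i\theta})$ as $t\to1$, for almost every $\theta$. Therefore $\mu=\mu'$.

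{\em Optimal designs.} For $0<t<1$, place $M$ electrodes at equally spaced quantiles of $\mu_t=(1-t)\mu_0+t\mu_{\rm opt}$. These designs belong to $\Xcal_M$, are quasi-uniform, and converge to $\mu_t$. Since $B_{\mu_t}\supset tB_{\mu_{\rm opt}}$, we have $\Psi(\mu_t)\le t^{-2\nu}\Psi(\mu_{\rm opt})$. Applying (i) and letting $t\to1$ gives
$$
\limsup M^{2\nu}\inf_{\Xcal_M}\psi\le\Psi(\mu_{\rm opt}).
$$
Now let $\psi(X_M)\le(1+o(1))\inf_{\Xcal_M}\psi$. By (i), every subsequential limit $\mu$ of $X_M$ satisfies $\Psi(\mu)\le\Psi(\mu_{\rm opt})$. Hence $X_M\to\mu_{\rm opt}$, and (i) also gives the matching lower bound for the infimum. The proof of Theorem~\ref{thm:main} is complete.

\begin{remark}
\label{rem:cem}
{\rm Both theorems remain true for the relative measurements of the CEM, with a fixed contact impedance $z_0>0$ and electrodes $E_m$ of width $b\le\varepsilon_M^5$ centered at the points $x_m$. To see this, let $v_m$ denote the mean of a function $v$ over $E_m$. The interior potential of the CEM satisfies
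$$
\int_\Omega\sigma\nabla u\cdot\nabla v\dd x+\frac1{z_0}\sum_m\int_{E_m}(u-u_m)(v-v_m)\dd s=\sum_mI_mv_m .
$$
The trace embedding into $L^4(\partial\Omega)$ bounds the second term by $C(Mb)^{1/2}\|\nabla u\|\|\nabla v\|$ and the right-hand side by $CM^{1/2}b^{-1/4}|I|\|\nabla v\|$. Dropping the second term thus changes $\nabla u$ by at most $CMb^{1/4}|I|$ in $L^2$. The resulting potential is an average of point electrode potentials, with sources within distance $b$ of the points $x_m$. Hence $\|a^{1/2}\nabla(u-u_I^\sigma)\|\le CMb^{1/4}|I|$.

The relative CEM data and their derivative are given by the same integrals as $\Upsilon$ and $\Jcal$, with the CEM potentials inserted. They therefore differ from $\Fcal(g)$ by at most $\varepsilon_M\|g\|_\infty$ for large $M$. This only adds $\|g\|_\infty+\|\tilde g\|_\infty$ to $\Theta$, which does not affect any use of Corollary~\ref{cor:stab}. When electrodes are added in Section~\ref{sec:completion}, one uses the point electrode model of the enlarged design plus this discrepancy, extended by zero on the orthogonal complement of the original currents.}
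\end{remark}

\section{Examples}
\label{sec:examples}
We identify $\mu_{\rm opt}$ in two situations.

\subsection*{Case 1: A rotationally symmetric prior}
Let $\Omega=\D$ and let $a$ be radial. Then $\Psi$ is invariant under rotations, so its unique minimizer is the uniform distribution. Equidistant electrodes are thus asymptotically optimal for both criteria. By \eqref{eq:tangent}, $B_{\mu_{\rm opt}}(0)$ is a disk of perimeter $8$. In the sense of Theorem~\ref{thm:sampling}, the cutoff wavenumber of $M$ equidistant electrodes at the center of the unit disk is therefore $4M/\pi$.

\subsection*{Case 2: A small region with high prior variance}
Consider a sequence of weights $a$ for which $a^2\dd x/\|a\|^2$ converges weakly to the point mass at $x_0\in\Omega$. Let $\ell$ be so small that the harmonic measure $\omega_{x_0}$ belongs to $\Pcal$. We claim that $\mu_{\rm opt}\to\omega_{x_0}$.

The inner integral in \eqref{eq:Psi} is lower semicontinuous in $(x,\mu)$, and it is bounded and continuous in $x$ when $\mu=\omega_{x_0}$. Its value at $x_0$ for any limit point $\mu$ of the minimizers is thus at most its value for $\omega_{x_0}$. Map $(\Omega,x_0)$ conformally onto $(\D,0)$, which multiplies these values by a common constant. The formula in the proof of Lemma~\ref{lem:volume} bounds the support function of $B_\mu(0)$ in the direction $ie^{i\theta_0}$ by
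\begin{equation}
\label{eq:support}
2\int|\cos(\theta-\theta_0)-c|\dd\mu(\theta),\qquad c\in\R .
\end{equation}
For $c=0$, the mean of \eqref{eq:support} over $\theta_0$ is $4/\pi$. The radial function $\varrho_\mu(0,\cdot)$ is at most the support function, so Jensen's inequality forces $\varrho_\mu(0,\cdot)\equiv4/\pi$. It follows that, for every $\theta_0$, the value $c=0$ minimizes \eqref{eq:support} and gives $4/\pi$. The first fact says that every semicircle has mass $\frac12$, so the odd Fourier coefficients of $\mu$ vanish. The second makes the nonzero even modes vanish, because all even Fourier coefficients of $|\cos\theta|$ are nonzero. Thus $\mu$ is uniform on $\partial\D$, which proves the claim.

This describes quantitatively the movement of the electrodes towards a region of high variance that was observed numerically in \cite{HSS}.

\section{Conclusions}
\label{sec:conc}
For separated point electrodes in the plane and superexponentially small noise, the A-optimal placement problem with the priors considered here converges to a convex problem for the electrode density. The limit is the same for the linearized Gaussian criterion and for the nonlinear criterion with a bound on the prior second moment. The reason is that the resolved frequencies, given by \eqref{eq:body}, do not depend on the conductivity.

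We have not proved a matching lower bound for the nonlinear model with a single truncated Gaussian prior. The results also do not cover a fixed noise level, electrodes of width comparable to $1/M$, uncertain boundary values of the conductivity, the squared exponential covariance used in \cite{HSS}, or three-dimensional bodies.

\end{document}
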